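# A Short Proof of the Hall–Marron Rates for Integrated Squared Density Derivatives

Claude

*Autonomous unpublished manuscript*

AMS subject classification: primary 62G05, secondary 62G20.

Key words and phrases: Finite differences, kernel estimators, Parseval's identity, quadratic functionals, U-statistics.

**Abstract:** A short proof is given of the mean squared error rates and constants of Hall and Marron (1987) for kernel estimators of $\int (f^{(m)})^2$. The bias and the linear part of the variance are bounded by two applications of one inequality, which comes from Parseval's identity for a finite difference. The density is assumed to have Hölder smoothness $p>m$ and an integrable $m$-th derivative. The last condition is used tacitly in the original proof, and an example shows that the rate theorem is false without it.

## 1. Introduction

Integrals of squared density derivatives appear in the variances of rank procedures and in plug-in bandwidth formulas. Hall and Marron (1987) found convergence rates for two kernel estimators of them, and showed that finitely many derivatives suffice for mean squared error of order $n^{-1}$. See Bickel and Ritov (1988) and Laurent (1997) for optimal rates using other estimators, and Giné and Nickl (2008) for a short treatment of $\int f^2$ under Sobolev conditions. This note gives a simpler proof of both theorems of Hall and Marron.

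Section 2 writes the two estimators as one U-statistic. Its bias, and a bound for the linear part of its variance, are integrals against the same positive measure.

Section 3 states an inequality for such integrals, followed by the theorems. The inequality replaces the Taylor remainder estimates, the repeated integrations by parts and the triple covariance integral of the original argument. It also removes the need to treat high and low smoothness separately. One hypothesis, integrability of $f^{(m)}$, is made explicit.

Section 4 compares the proof with earlier ones, shows that this hypothesis cannot be dropped, and says what survives without it. The appendix proves the results of Section 3.

## 2. The Estimators

Let $X_1,\ldots,X_n$ be independent with density $f$. Fix an integer $m\ge0$ and put $\theta_m=\int (f^{(m)})^2$. Given a symmetric kernel $K$ and a bandwidth $h$, both estimators of Hall and Marron have the form

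$$T=\frac{1}{n(n-1)}\sum_{i\ne j}W(X_i-X_j),\qquad W(x)=(-1)^m h^{-2m-1}L^{(2m)}(x/h).$$

The choice $L=K*K$ gives their $\hat\theta_m$, and $L=K$ gives their $\hat{\hat\theta}_m$.

Write $\varphi(t)=\int e^{itx}f(x)\,dx$ and $\lambda(t)=\int e^{itx}L(x)\,dx$, and define

$$\mu(dt)=(2\pi)^{-1}t^{2m}|\varphi(t)|^2\,dt,\qquad w=W*f .$$

Then $w(X_1)=E\{W(X_1-X_2)\mid X_1\}$. If $f$, $f^{(m)}$ and $L^{(2m)}$ are square integrable, $w$ has Fourier transform $t^{2m}\lambda(ht)\varphi(t)$, and Parseval's identity gives

$$\theta_m=\int\mu(dt),\qquad ET=\int wf=\int\lambda(ht)\,\mu(dt),\qquad \int w^2=\int t^{2m}\lambda(ht)^2\,\mu(dt). \tag{2.1}$$

Because $\mu$ is positive, an integrand built from the kernel may be replaced by any larger one. We use an average of powers of sines. These correspond to finite differences, which a Hölder condition controls directly.

## 3. Rates of Convergence

The assumptions are as follows.

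**(F)** The density has smoothness $p=\ell+\alpha>m$, where $\ell$ is an integer and $0<\alpha\le1$. That is, $|f^{(\ell)}(x)-f^{(\ell)}(y)|\le M|x-y|^\alpha$ for all $x,y$.

**(I)** The derivative $f^{(m)}$ is integrable.

**(K)** The kernel is symmetric and of order $k$. That is, $\int(1+|u|^k)|K(u)|\,du<\infty$, $\int K=1$, and the first nonzero moment of positive order is the $k$-th. Also $L$ has $2m$ derivatives, and $\kappa_m=\int (L^{(2m)})^2$ is finite.

Under (K), $k$ is even and $L$ is also symmetric of order $k$.

Conditions (F) and (K) are those of Hall and Marron, in whose constants $\kappa_m$ appears. They do not list (I), but they use it when they integrate a uniform Taylor remainder against $f^{(m)}$. It is automatic if $m=0$ or if $f$ has compact support.

Throughout, $f$ and $K$ are fixed, $n\to\infty$ and $h\to0$. We do not require $nh\to\infty$. The letter $C$ denotes varying constants that depend on neither $n$ nor $h$.

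**Lemma 3.1:** *Assume (F) and (I), and let $r\ge0$ be an even integer.*

*(a) If $\psi$ is measurable and $|\psi(s)|\le C\min(1,s^r)$, then*

$$\int|\psi(ht)|\,\mu(dt)=O\big(h^{\min(r,\,p-m)}\big).$$

*(b) If $r<p-m$, then $\int t^r\mu(dt)=(-1)^{r/2}\int f^{(m)}f^{(m+r)}<\infty$.*

Put $\nu=\min(p-m,k)$. The theorems keep their original numbers; some misprints are corrected, as listed in Remark 4.5.

**Theorem 3.2:** *Assume (F), (I) and (K).*

*(a) If $\nu\le 2m+\frac12$ and $h$ has exact order $n^{-2/(2\nu+4m+1)}$, then*

$$E(T-\theta_m)^2=O\big(n^{-4\nu/(2\nu+4m+1)}\big).$$

*(b) If $\nu>2m+\frac12$ and $n^{-1/(4m+1)}\le h\le n^{-1/(2\nu)}$, then*

$$E(T-\theta_m)^2=O(n^{-1}).$$

For the leading constants, set $C_1=2\kappa_m\int f^2$ and, when $k<p-m$,

$$C_2=(k!)^{-2}\Big\{\int u^kL(u)\,du\Big\}^2\Big\{\int f^{(m)}f^{(m+k)}\Big\}^2 .$$

**Theorem 3.3:** *Assume (F), (I) and (K). Among bandwidths with $h\to0$, the asymptotically smallest mean squared error is as follows.*

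*(a) If $k<2m+\frac12$ and $k<p-m$, it is*

$$\frac{4m+2k+1}{4m+1}\,C_2\,h_*^{2k}\{1+o(1)\},\qquad h_*=\Big\{\frac{(4m+1)C_1}{2kC_2n^2}\Big\}^{1/(4m+2k+1)},$$

*and it is attained when $h\sim h_*$.*

*(b) If $\nu>2m+\frac12$, it is*

$$4\Big\{\int (f^{(2m)})^2f-\theta_m^2\Big\}n^{-1}+o(n^{-1}),$$

*and it is attained when $hn^{1/(4m+1)}\to\infty$ and $hn^{1/(2\nu)}\to0$.*

Theorem 3.2 needs only part (a) of the lemma, with $r=k$ for the bias and $r=2m$ for the variance.

## 4. Discussion

**Remark 4.1:** Hall and Marron treat the bias in two cases, according as $p>m+k$ or not. They treat the covariance of overlapping pairs in two more, according as $p>2m$ or not, and the last case is only indicated. Lemma 3.1(a) covers all four, with no moment conditions on the derivatives of $K$. Our covariance bound is cruder than theirs for small $p$, but (A.8) shows that the loss does not reach the theorems.

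The closest other proof is that of Giné and Nickl (2008). They treat $m=0$ under a Sobolev condition, with separate Fourier estimates for the bias and the linear term, and remark that their method extends to derivatives. Bounding the linear term through $\sup f$ and Parseval's identity follows them. Singh, Sriperumbudur and Póczos (2018) give a frequency-domain analysis of series estimators on compact domains.

The ingredients of the lemma are classical. Parseval's identity for a finite difference is the device in Bernstein's theorem on absolutely convergent Fourier series. The averaging step is that of Lévy's truncation inequality. Comparison of smoothing operators through their transforms was developed by Shapiro (1968). The contribution here is to reduce both statistical terms to one such comparison.

**Remark 4.2:** Without (I), Theorem 3.2(b) is false, even when $\theta_m<\infty$. Take $m=1$. Let $b\ge0$ be a nonzero smooth function supported in $[0,1]$, and put

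$$f(x)=c\sum_{j\ge1}a_j^{15/4}\,b\{(x-j)/a_j\},\qquad a_j=j^{-2/9}.$$

The summands do not overlap, and their third derivatives share a Hölder constant for the exponent $3/4$. So (F) holds with $p=15/4$. The integrals of $f$, $(f')^2$ and $(f'')^2$ are positive multiples of $\sum j^{-19/18}$, $\sum j^{-13/9}$ and $\sum j^{-1}$. Thus $c$ can be chosen to make $f$ a density, $\theta_1<\infty$, and $\int(f'')^2=\infty$.

Let $K$ be the fourth-order kernel with transform $(1+s^2/2)e^{-s^2/2}$. Then $\nu=11/4>5/2$, and for either estimator $\lambda(s)$ is strictly decreasing in $|s|$. If Theorem 3.2(b) held at $h=n^{-2/11}$, then (2.1) would give

$$\{1-\lambda(1)\}\,\mu(|t|>1/h)\le\theta_1-ET=O(h^{11/4}).$$

Successive bandwidths have ratio tending to 1, so $\mu(|t|>x)=O(x^{-11/4})$ as $x\to\infty$. Hence $\int(f'')^2=\int t^2\mu(dt)<\infty$, a contradiction.

**Remark 4.3:** Under (F) and (K) alone, with $p>2m$, Theorem 3.2 holds with $\nu=\min(p-2m,k)$. To see this, use the difference operator of the appendix. For even $r$, the argument for (A.1) and (A.2), applied to $f$ itself, gives

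$$\frac1{2\pi}\int(2\sin vt)^{2m}(2\sin ut)^r|\varphi(t)|^2dt=\Big|\int f\,\Delta_v^{2m}\Delta_u^rf\Big|\le Cv^{2m}u^{\min(r,\,p-2m)}.$$

Divide by $(2v)^{2m}$, let $v\to0$, and use Fatou's lemma. The case $r=0$ shows that $\theta_m<\infty$. The general case yields Lemma 3.1(a) with $p-2m$ in place of $p-m$, and the rest of the proof is unchanged. In particular, the rate $n^{-1}$ is attainable without (I) when $p>4m+\frac12$ and $k>2m+\frac12$.

**Remark 4.4:** If $f$ has compact support, the same proof gives more. The left side of (A.2) equals $\int(\Delta_u^{r/2}f^{(m)})^2$, which is then $O(u^{\min(r,\,2p-2m)})$ by (A.1). So Theorem 3.2 holds with $\nu=\min(2p-2m,k)$. For large $k$ these are the rates of Bickel and Ritov (1988).

**Remark 4.5:** The manuscript version of Hall and Marron (1987) has four misprints that are corrected above.

- The exponent in Theorem 3.2(a) has a stray factor 2 in its denominator. Removing it strengthens the claim.
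- The weight $f$ is missing from the integral in Theorem 3.3(b), although it is present in their appendix.
- The values of $\kappa_m$ for the two estimators are interchanged.
- The remainder for the bandwidth in Theorem 3.3(a) should be $o(h_*)$.

We also read their "$h=O(\cdot)$" in Theorem 3.2(a) as exact order.

## Appendix

**Proof of Lemma 3.1:** The functions $f,\ldots,f^{(\ell)}$ are bounded. Indeed, on $[x,x+1]$ the density is within $M$ of its Taylor polynomial of degree $\ell$ at $x$. That polynomial therefore has $L^1$ norm at most $1+M$ there, which bounds its coefficients uniformly in $x$. In particular, $f$ and $g=f^{(m)}$ are square integrable.

For $u>0$, let $\Delta_ug(x)=g(x+u)-g(x-u)$. In bounding an iterated difference, each $\Delta_u$ trades one derivative for a factor $2u$, until $f^{(\ell)}$ is reached. The next difference gives $M(2u)^\alpha$, and each later one gives a factor 2. Hence, for every integer $r\ge0$,

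$$\sup|\Delta_u^rg|\le Cu^{\min(r,\,p-m)}. \tag{A.1}$$

The operator $\Delta_u$ multiplies Fourier transforms by $-2i\sin ut$. So for even $r$, Parseval's identity, (I) and (A.1) give

$$\int(2\sin ut)^r\mu(dt)=(-1)^{r/2}\int g\,\Delta_u^rg\le Cu^{\min(r,\,p-m)}. \tag{A.2}$$

The function $S(s)=\int_0^1\sin^r(vs)\,dv$ is continuous and is positive for $s\ne0$. It is asymptotic to $s^r/(r+1)$ at zero and has a positive limit at $\pm\infty$. Therefore $|\psi|\le CS$. Putting $u=vh$ in (A.2) and integrating over $0<v<1$ proves (a).

For (b), divide the identity in (A.2) by $(2u)^r$ and let $u\to0$. Since $m+r\le\ell$, the quotient $(2u)^{-r}\Delta_u^rg$ converges boundedly to $g^{(r)}$. On the left, Fatou's lemma shows that $\int t^r\mu(dt)<\infty$, and dominated convergence then shows that this integral is the limit. ∎

**Proof of Theorem 3.2:** Put $B=ET-\theta_m$ and $V=\operatorname{var}w(X_1)$. Two summands of $T$ are independent unless they share an index. If they share exactly one, their covariance is $V$. Counting these cases gives Hoeffding's (1948) formula

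$$\operatorname{var}T=\frac{2\operatorname{var}W(X_1-X_2)+4(n-2)V}{n(n-1)}.$$

The density $G(y)=\int f(x)f(x+y)\,dx$ of $X_1-X_2$ is bounded and continuous, so

$$h^{4m+1}E\,W(X_1-X_2)^2=\int L^{(2m)}(u)^2G(hu)\,du\to\kappa_m\int f^2 .$$

Since $ET$ is bounded by (2.1), it follows that

$$E(T-\theta_m)^2\sim B^2+C_1n^{-2}h^{-4m-1}+4n^{-1}V. \tag{A.3}$$

The kernel enters $B$ and $V$ through two bounds:

$$|\lambda(s)-1|\le C\min(1,s^k),\qquad s^{2m}\lambda(s)^2\le C\min(1,s^{2m}). \tag{A.4}$$

The first holds because $\lambda$ is bounded and, as $s\to0$,

$$\lambda(s)=1+\beta s^k+o(s^k),\qquad \beta=\frac{(-1)^{k/2}}{k!}\int u^kL(u)\,du. \tag{A.5}$$

For the second, note that $\lambda$ is even, vanishes at infinity and has a bounded derivative. Hence, for $s\ge1$,

$$\{s^m|\lambda(s)|\}^3\le s^{4m}|\lambda(s)|^3\le3\int_s^\infty t^{4m}\lambda(t)^2|\lambda'(t)|\,dt\le6\pi\kappa_m\sup|\lambda'| .$$

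Now use (2.1), (A.4) and Lemma 3.1(a), first with $r=k$ and then with $r=2m$:

$$B=\int\{\lambda(ht)-1\}\,\mu(dt)=O(h^\nu), \tag{A.6}$$

$$V\le(\sup f)\int w^2=(\sup f)\,h^{-2m}\int(ht)^{2m}\lambda(ht)^2\mu(dt)=O(1+h^{\nu-2m}). \tag{A.7}$$

The inequality $xy\le x^2+y^2$ gives

$$n^{-1}h^{\nu-2m}\le h^{1/2}\big(h^{2\nu}+n^{-2}h^{-4m-1}\big). \tag{A.8}$$

Substituting into (A.3),

$$E(T-\theta_m)^2=O\big(h^{2\nu}+n^{-2}h^{-4m-1}+n^{-1}\big).$$

In case (a), the first two terms have order $n^{-4\nu/(2\nu+4m+1)}$, which is at least $n^{-1}$. In case (b), each is at most $n^{-1}$. ∎

**Proof of Theorem 3.3:** In case (a), $\nu=k\le2m$. By (A.4), (A.5), Lemma 3.1(b) and dominated convergence,

$$h^{-k}B\to\beta\int t^k\mu(dt)\neq0,$$

so $B^2\sim C_2h^{2k}$. By (A.7), $V=O(h^{k-2m})$, and (A.8) shows that the last term of (A.3) is negligible. Thus, for every sequence $h\to0$,

$$E(T-\theta_m)^2\sim C_2h^{2k}+C_1n^{-2}h^{-4m-1}.$$

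The right side is minimized at $h_*$, where it has the stated value.

In case (b), $2m<p-m$, so $\int t^{2m}\mu(dt)<\infty$ by Lemma 3.1(b). Hence $f^{(2m)}$ is square integrable, and by dominated convergence

$$\int\{w-(-1)^mf^{(2m)}\}^2=\int t^{2m}\{\lambda(ht)-1\}^2\mu(dt)\to0 .$$

Since $f$ is bounded and $Ew(X_1)=\theta_m+B\to\theta_m$, we obtain

$$V\to\int(f^{(2m)})^2f-\theta_m^2 .$$

The other two terms of (A.3) are nonnegative for every bandwidth. For the stated bandwidths they are $o(n^{-1})$, using (A.6). ∎
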